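# Scaling the Langevin algorithm by expected squared jumped distance: guarantees below the stability limit, and a threshold at condition number $d^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scale $\gamma$ of the Metropolis-adjusted Langevin algorithm is often tuned from one-step quantities such as the expected squared jumped distance (ESJD). We study this practice for $d$-dimensional log-concave targets whose log density has an $L$-Lipschitz gradient. When $\gamma^2L$ is below a universal constant, we bound the acceptance rate above and below in terms of one quantity: the change in the score under the Langevin semigroup. The constants depend on neither dimension nor condition number. It follows that the ESJD-maximizing scale in this range, divided by a logarithmic factor, attains the best warm-start mixing time in the range up to logarithms. For strongly log-concave targets, the restriction on $\gamma$ can be dropped if the condition number is at most a small multiple of $(d/\log d)^{1/3}$. The exponent $1/3$ is sharp. For small $\theta>0$ we construct targets with condition number about $d^{1/3+2\theta}$ on which unrestricted maximization of ESJD gives a mixing time of at least $\exp(cd^\theta)$, although a smaller scale mixes in $d$ steps.

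**Key Words.** Acceptance rates; expected squared jumped distance; Langevin algorithm; log-concave distributions; Markov chain Monte Carlo; mixing time

## 1 Introduction

### 1.1 Tuning the Langevin algorithm: motivation and difficulties

Pasarica and Gelman (2004) proposed tuning a Metropolis kernel by maximizing its ESJD, which can be estimated from single steps of the chain. They left open how ESJD relates to the speed of convergence, and they suggested extending the method to Langevin proposals. We take up that question for the Metropolis-adjusted Langevin algorithm (MALA).

Two bodies of theory bear on it. Optimal scaling results identify the best scale for product targets: $\gamma^2$ has order $d^{-1/3}$ for smooth factors (Roberts and Rosenthal (1998); see also Dobson, Sanz-Serna, and Zygalakis (2026)) and can be smaller for rough ones (Vogrinc and Kendall (2021)). Nonasymptotic results give scales that are safe for a whole class of targets. These have order $d^{-1/2}$ under Hessian bounds (Chewi et al. (2021), Wu, Schmidler, and Chen (2022), Chen and Gatmiry (2023)), and order $d^{-3/7}$ under a further third-derivative bound (Chen, Gatmiry, and Jiang (2023)).

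Neither theory describes a tuned chain on a given dependent target. Tuning is meant to find scales larger than the safe ones. But ESJD is an average, so it could be large while the chain is frozen on a substantial part of the space. Excluding this requires a converse to the usual estimates: a good average acceptance rate must force good behavior nearly everywhere.

### 1.2 Our approach based on the change in the score

Let the target be $\pi\propto e^{-V}$, with $V$ convex and $\nabla V$ $L$-Lipschitz. Let $P_t$ be the semigroup of the diffusion $dX_t=-\frac12\nabla V(X_t)\,dt+dB_t$, and define
$$r(\gamma)=\gamma\,\|\nabla V-P_{\gamma^2}\nabla V\|_{L^2(\pi)} .$$
Put $\bar\gamma=(\delta_0/L)^{1/2}$, where $\delta_0$ is a small universal constant. This is a fixed fraction of the stability limit of the Euler scheme. We prove three results.

1. For $\gamma\le\bar\gamma$, the acceptance rate is near 1 when $r(\gamma)$ is small, and exponentially small when $r(\gamma)$ is large.
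2. Maximizing ESJD over $(0,\bar\gamma]$ therefore finds, up to logarithms, the scale in that range with the fastest mixing from a warm start.
3. For strongly log-concave targets, the restriction $\gamma\le\bar\gamma$ is unnecessary below condition number about $d^{1/3}$. Above that threshold, dropping it can make mixing superpolynomially slow.

The first two results place no restriction on the condition number and require no third derivatives.

Section 2 treats the restricted optimization and Section 3 the unrestricted one. Section 4 gives examples, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 The restricted optimization procedure

### 2.1 Notation

From the state $X$, MALA proposes
$$Y=X-\tfrac12\gamma^2\nabla V(X)+\gamma Z,\qquad Z\sim N(0,I),$$
with density $J_\gamma(X,\cdot)$. Write
$$M(x,y)=\pi(x)J_\gamma(x,y),\qquad M'(x,y)=M(y,x),\qquad \Delta=\log(M/M').$$
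The proposal is accepted with probability $\alpha=\min(1,e^{-\Delta})$. The average acceptance rate is $a(\gamma)=\iint\min(M,M')$, and we put $K=\log(1/a)$. An accepted move has law
$$\Gamma=\min(M,M')/a,\qquad\text{which is symmetric and satisfies }\Gamma\le e^KM. \tag{1}$$

We define $ESJD(\gamma)=\mathbf E_M[\alpha\,\|Y-X\|_*^2]$, where $\|\cdot\|_*$ is any fixed Euclidean norm, such as the covariance norm of Pasarica and Gelman. A scale is *tuned* over a range if its ESJD is at least half the supremum over that range.

Fix $\omega\ge2$ and $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a small universal constant. The mixing time $\tau(\gamma)$ is the least $n$ such that the $\frac12$-lazy chain is within total variation $\epsilon$ of $\pi$ after $n$ steps, from every initial law $\mu\le\omega\pi$. Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $\pi$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only universal positive constants.

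### 2.2 The acceptance probability

**Theorem 1.** Let $V$ be convex with $L$-Lipschitz gradient, and let $\gamma\le\bar\gamma$. With $r=r(\gamma)$,
$$e^{-C(r+r^2)}\le a(\gamma)\le Ce^{-cr}.$$

**Proposition 1.** In the same setting, let $p\ge2$ and suppose that $R=r+\gamma\sqrt L\,p$ is at most $\sqrt p$. Then $M(\Delta>CR\sqrt p)\le e^{-p}$.

*Proofs.* See Appendix.

The upper bound in Theorem 1 is the converse called for in Section 1.1. Its proof uses the fact that, by (1), an accepted move looks nearly Gaussian in both time directions. We show that this forces the score to be nearly affine on the scale of a step. Convexity then carries the conclusion from the accepted moves to the whole target.

### 2.3 Convergence properties

By the spectral theorem, $r$ is continuous, $r(\gamma)/\gamma$ is nondecreasing, and $r(\gamma)/\gamma^3$ is nonincreasing. Define
$$\gamma_*=\max\{\gamma\le\bar\gamma:\ r(\gamma)\le1\},\qquad \tau_*=\Lambda/\gamma_*^2,\qquad \ell=C_1\log(\omega\tau_*/\epsilon),$$
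where $C_1$ is a large universal constant. The Cramér–Rao inequality gives $\Lambda\ge1/L$, so $\tau_*\ge1$.

**Theorem 2.** Let $V$ be convex with $L$-Lipschitz gradient, and let $\hat\gamma$ be tuned over $(0,\bar\gamma]$. Then:

(a) $\hat\gamma\asymp\gamma_*$;

(b) $\tau(\gamma)\ge c\tau_*$ for every $\gamma\le\bar\gamma$;

(c) $\tau(\hat\gamma/\ell^{3/2})\le C\ell^4\tau_*$. If $\hat\gamma^2L\ell^2\le1$, then also $\tau(\hat\gamma)\le e^{C\sqrt\ell}\,\tau_*$.

*Proof.* (a) For a unit vector $v$, put $D_v(\gamma)=\mathbf E_M[\alpha\,(v\cdot(Y-X))^2]$. The ESJD is a fixed positive combination of such terms.

Integrating $V(x-tv)\le V(x)-t\,v\cdot\nabla V(x)+Lt^2/2$ shows that $\mathbf E_\pi e^{t\,v\cdot\nabla V}\le e^{Lt^2/2}$. Hence $v\cdot(Y-X)/\gamma$ is subgaussian with a universal constant. By (1) and Theorem 1,
$$D_v(\gamma)\lesssim\gamma^2a(1+K)\lesssim\gamma^2e^{-cr(\gamma)}\lesssim\gamma_*^2 . \tag{2}$$
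The last step uses $r(\gamma)\ge\gamma/\gamma_*$ for $\gamma_*<\gamma\le\bar\gamma$.

Conversely, $v\cdot(Y-X)/\gamma$ has density at most $(2\pi)^{-1/2}$, so $D_v\gtrsim\gamma^2$ whenever $a\ge\frac12$. By Theorem 1 this holds at $\gamma=c\gamma_*$. Thus a tuned scale satisfies $\hat\gamma^2e^{-cr(\hat\gamma)}\gtrsim\gamma_*^2$. This proves (a), and it also gives $r(\hat\gamma)\le C$.

(b) Let $|f|\le1$ and $\operatorname{var}_\pi f\ge c$. Put $f_0=f-\mathbf E_\pi f$ and $\mathcal E(f)=\frac12\mathbf E_M[\alpha(f(Y)-f(X))^2]$. If the chain starts from $(1+f_0/2)\pi$, the mean of $f_0$ after $n$ steps is at least $\frac12(\operatorname{var}_\pi f-n\mathcal E(f))$. Therefore, for $\epsilon_0$ small enough,
$$\tau(\gamma)\gtrsim1/\mathcal E(f). \tag{3}$$
Take $f$ to be the standardized first principal component, truncated to $[-1,1]$. Its variance is at least $c$ by log-concavity, and $\mathcal E(f)\lesssim\gamma_*^2/\Lambda$ by (2).

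(c) We use the standard conductance argument, as in Wu et al. (2022). Let $\gamma$ be either of the two scales. Proposition 1 with $p=\ell$ gives $M(\Delta>D)\le e^{-\ell}$, where $D\le C$ for the first scale and $D\le C\sqrt\ell$ for the second. Hence, for $x$ outside a set of probability $10e^{-\ell}$, at least 90% of the proposals from $x$ have $\alpha\ge e^{-D}$.

Given a set $S$, let
$$S_1=\{x\in S:J_\gamma(x,S^c)<0.4\},\qquad S_2=\{x\notin S:J_\gamma(x,S)<0.4\}.$$
Proposal distributions from points within $\gamma/2$ of each other differ by at most $0.2$ in total variation. So $S_1$ and $S_2$ are at distance at least $\gamma/2$.

The Poincaré constant of a log-concave law is at most $C\Lambda$ (Bizeul, Klartag, and Lehec (2026), Theorem 1.1). Its Cheeger constant is therefore at least $c\Lambda^{-1/2}$ (Ledoux (2004)). With $\psi=\gamma/\sqrt\Lambda$, it follows that the complement of $S_1\cup S_2$ has probability at least $c\psi\pi(S)$ when $\pi(S)\le\frac12$. By reversibility, the stationary flow out of $S$ is at least
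$$ce^{-D}\big(c\psi\pi(S)-10e^{-\ell}\big).$$
Put $s=\epsilon/(2\omega)$. By the choice of $\ell$, the flow is at least $\Phi\,\pi(S)$ for $s<\pi(S)\le\frac12$, where $\Phi=ce^{-D}\psi$. Lovász and Simonovits (1993) then bound the error after $n$ steps by $\omega s+\omega(1-\Phi^2/2)^n$, which gives (c). ∎

### 2.4 Practical issues

**Remark 1.** It is not necessary to know $\ell$. Draw the scale uniformly from $(0,\hat\gamma)$ at each iteration. The flow bound above holds for scales between $\hat\gamma/(2\ell^{3/2})$ and $\hat\gamma/\ell^{3/2}$, so this chain mixes in $C\ell^7\tau_*$ steps. Qin (2026) studies randomized scales from the worst-case point of view.

**Remark 2.** The recent theorem of Bizeul et al. is used only for Theorem 2(c) and its consequences. The earlier bound of Klartag (2023) could replace it at the cost of a factor $\log d$.

## 3 Unrestricted optimization for strongly log-concave targets

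Now let $V$ also be $m$-strongly convex, with condition number $\kappa=L/m$.

**Proposition 2.** For every $\gamma>0$, with $s=\gamma^2m$,
$$K\ge c\,d\,\min\{1/\kappa,\ s^2/\kappa,\ s^3\}.$$

*Proof.* See Appendix.

**Theorem 3.** Let $\hat\gamma$ be tuned over $(0,\infty)$.

(a) Suppose $d\ge2$ and $\kappa\le c(d/\log d)^{1/3}$. Then $\hat\gamma\le\bar\gamma$, so Theorem 2 applies, and its part (b) holds for all $\gamma>0$. If $\kappa\le d^{1/3-\theta}$, with $\theta>0$, $\omega$ and $\epsilon$ fixed, then for large $d$,
$$\tau(\hat\gamma)\le e^{C\sqrt{\log d}}\,\inf_{\gamma>0}\tau(\gamma).$$

(b) Fix $\theta\in(0,1/20]$, $\omega$ and $\epsilon$, and use the standard norm or the covariance norm in the ESJD. For all large $d$ there is a target with $m=1$ and $L=1+d^{1/3+2\theta}$ for which
$$\hat\gamma^2\ge cd^{-1/3},\qquad \tau(\gamma)\ge\exp(cd^\theta)\ \text{ whenever }\gamma^2\ge d^{-1/3-\theta},\qquad \inf_{\gamma\le\bar\gamma}\tau(\gamma)\le d .$$

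In (b), dividing $\hat\gamma$ by a power of $\log d$ does not repair the failure.

*Proof of (a).* Inequality (4) below gives $\gamma_*^{-2}\lesssim L\sqrt d$, so $\tau_*\lesssim\kappa\sqrt d$. For $\gamma>\bar\gamma$, Proposition 2 gives $K\gtrsim d/\kappa^3$, and hence $a\le d^{-2}$. Since $v\cdot X$ is subgaussian with parameter $m^{-1/2}$, (1) gives
$$D_v(\gamma)\lesssim a(1+K)/m=o(\gamma_*^2).$$
So such a scale is not tuned. It also satisfies $\tau(\gamma)\gtrsim1/a\gtrsim\tau_*$, by (3).

The diffusion has spectral gap at least $m/2$. Also $\mathbf E_\pi\nabla V=0$ and $\mathbf E_\pi|\nabla V|^2\ge md$. Hence $r(\gamma)^2\gtrsim(\gamma^2m)^3d$ for $\gamma\le\bar\gamma$, and so $\hat\gamma^2L\lesssim\kappa d^{-1/3}$. For $\kappa\le d^{1/3-\theta}$ and large $d$, we have $\ell\lesssim\log d$, and the second bound of Theorem 2(c) applies. ∎

*Proof of (b).* See Section 4.3 and the Appendix.

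## 4 Examples

### 4.1 Normal target distribution

If the precision matrix has eigenvalues $\lambda_i$ and $L=\max_i\lambda_i$, then $r(\gamma)^2=\gamma^2\sum_i\lambda_i(1-e^{-\gamma^2\lambda_i/2})^2$. Thus $\gamma_*^{-2}\asymp(\sum_i\lambda_i^3)^{1/3}$, which is the familiar $d^{1/3}$ for the standard normal.

### 4.2 Targets with two or three derivatives

Write $|\cdot|$ for the Hilbert–Schmidt norm. The spectral theorem, the inequality $(1-e^{-x})^2\le\min(x,x^2)$ and Bochner's formula give
$$r^2\le\tfrac12\gamma^4\,\mathbf E_\pi|\nabla^2V|^2,\qquad r^2\le\tfrac14\gamma^6\,\mathbf E_\pi\big[|\nabla^3V|^2+\operatorname{tr}(\nabla^2V)^3\big], \tag{4}$$
the second when the third derivatives are square integrable.

The first bound recovers the $d^{1/2}$ rate up to logarithms. If $\nabla^2V$ is $O(L^{3/2})$-Lipschitz in Hilbert–Schmidt norm, the second gives $\tau_*\lesssim\Lambda Ld^{1/3}$. For log-concave targets this improves the exponent $3/7$ of Chen et al. (2023), who do not require log-concavity. The tuning rule attains both rates without knowing which applies.

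### 4.3 Normal distribution softly confined to a polytope

Let $t^2=d^{1/3+2\theta}$ and $N=\lceil1/\mathbf P(Z_1>t)\rceil$. Draw $u_1,\dots,u_N$ independently from $N(0,I/d)$, and set
$$\mathcal K=\{x:u_j\cdot x\le t\ \text{for all }j\},\qquad W(x)=\tfrac12t^2\operatorname{dist}(x,\mathcal K)^2,\qquad V(x)=\tfrac12|x|^2+W(x).$$
Random polytopes of this kind were used by Nazarov (2003) to obtain large Gaussian surface area.

A constant fraction of the mass lies inside $\mathcal K$, where the target is normal, and this fraction drives the tuned scale up to at least order $d^{-1/6}$. Another constant fraction lies just outside one facet, where the gradient has an additional component of order $t$. At the tuned scale, almost every proposal from there is rejected. This is the target in Theorem 3(b).

## 5 Discussion

For MALA on smooth log-concave targets, one step of the stationary chain identifies the fastest scale below the stability limit, up to logarithms. Beyond that limit the same criterion can be badly misleading, and $d^{1/3}$ is the condition number at which this first becomes possible.

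The results have several limits. They concern warm starts and the stationary ESJD, and we have not analyzed the error in estimating it. The restricted procedure needs a bound on $L$, and for ill-conditioned targets it is compared only with scales up to $\bar\gamma$. The constants are not explicit. We also do not know whether, for fixed $\omega$ and $\epsilon$, the logarithmic factors in Theorem 2(c) can be removed.

## Appendix

### Preliminaries for Theorem 1 and Proposition 1

We may assume that $V$ is smooth and strongly convex, with bounded derivatives of all orders from the second on. Indeed, replace $V$ by $V*N(0,I/k)+|x|^2/(2k)$. As $k\to\infty$, the quantities $a$ and $r$ and the law of $\Delta$ converge, by dominated convergence and synchronous coupling.

Rescale space so that $\gamma=1$. Call the new potential $U$, and put $g=\nabla U$, $H=\nabla^2U$ and $\delta=\gamma^2L$. Then $0\le H\le\delta I$ and $r=\|g-P_1g\|$. We take $\delta$ below a small universal constant, chosen last.

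The symbol $|\cdot|$ denotes a Euclidean, Hilbert–Schmidt or Hilbert norm. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|$ for the $L^2$ norm, taken under $\pi$ for functions on $\mathbf R^d$. A random vector is $O(b)$ if its $L^2$ norm is $\lesssim b$.

Let $X_s$ be the stationary diffusion driven by $B$, with $X=X_0$. For $0\le s\le1$, put
$$Y_s=X-\tfrac s2g(X)+B_s,\qquad Q_sf(x)=\mathbf E[f(Y_s)\mid X=x].$$
With $\nabla^*v=g\cdot v-\operatorname{div}v$, the generator is $\mathcal L=-\frac12\nabla^*\nabla$. Integration by parts gives
$$\mathbf E(\nabla^*v)^2\le\mathbf E|\nabla v|^2+\mathbf E\,v^THv,\quad\text{with equality if }v\text{ is a gradient}. \tag{5}$$
For vector-valued $f$ and $s\le1$,
$$\|f(X_s)-f(X)\|\le\|\nabla f\|,\qquad \|f(X_s)-f(X)\|_1\lesssim\|\nabla f\|_1 . \tag{6}$$
The first bound is spectral. For the second, Ledoux (2004) proves $\|f-P_sf\|_1\lesssim\|\nabla f\|_1$ for scalar $f$ and log-concave $\pi$. For an indicator function the left side equals $\|f(X_s)-f(X)\|_1$. The coarea formula then gives the scalar case, and projection on an independent normal vector gives the vector case.

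We use these standard Gaussian facts.

- Lipschitz functions concentrate, and Bessel's inequality gives $|\mathbf Ef(Z)|^2+|\mathbf Ef(Z)Z^T|^2\le\mathbf E|f(Z)|^2$.
- Relative to $N(b,sI)$, the Talagrand and logarithmic Sobolev inequalities give $\mathcal W_2^2\le2s\,\mathrm{KL}\le s^2\mathcal I$. Here $\mathcal W_2$ is Wasserstein distance and $\mathcal I$ is relative Fisher information.
- Let $\xi$ have density $q$ relative to $N(b,I)$, and join $0$ to $\xi$ by a Brownian bridge. In its own filtration this path has drift $b+e_t$, where $e_t$ is the conditional expectation of $\nabla\log q(\xi)$, and $\log q(\xi)=\int e\cdot dB+\frac12\int|e|^2$. In particular $\mathrm{KL}=\frac12\mathbf E\int|e|^2$. This is Föllmer's formula; see Lehec (2013).

**Lemma 1.** For $f\in L^2(\pi)$ and $s\le1$,
$$\|f(X_s)-f(X)-\nabla P_1f(X)B_s\|\le5\|f-P_1f\|. \tag{7}$$
The Jacobian $A=\nabla P_1g$ satisfies $|A|_{op}\le\delta$ and
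$$\|\nabla A\|+\|H^{1/2}A\|\lesssim r,\qquad \|HA\|+\|A^2\|\lesssim\sqrt\delta\,r .$$

*Proof.* Since $\lambda e^{-\lambda}\le1-e^{-\lambda}$, we have $\|\mathcal LP_1f\|\le\|f-P_1f\|$. By (5), $\|\nabla^2P_1f\|\le2\|f-P_1f\|$. Itô's formula for $P_1f$, together with (6) applied to $\nabla P_1f$, gives (7). For $f=g$, (5) gives $\|\nabla A\|^2+\|H^{1/2}A^T\|^2\le4r^2$.

The matrices $\Theta_s=\partial X_1/\partial X_s$ are contractions, and
$$A(X)=\mathbf E[H(X_1)\Theta_0\mid X],\qquad \Theta_0=I-\tfrac12\int_0^1\Theta_sH(X_s)\,ds .$$
So $|A|_{op}\le\delta$. Let $S=A-A^T$. As $H$ is symmetric, (5) applied to the rows of $S$ yields
$$\|S\|^2=2\mathbf E\langle S,A-H\rangle=2\mathbf E\,\nabla^*S\cdot(P_1g-g)\le2r(4r+\sqrt\delta\|S\|).$$
Thus $\|S\|\lesssim r$, which gives $\|H^{1/2}A\|\lesssim r$ and $\|HA\|\lesssim\sqrt\delta\,r$. By (6), $\|H(X_s)A(X)\|\le\|HA\|+\delta\|\nabla A\|$. The formulas for $A$ and $\Theta_0$ then bound $\|A^2\|$. ∎

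Comparison of the proposal with the exact diffusion goes back to Chewi et al. (2021). The next lemma corrects the diffusion to one further order while preserving $\pi$.

**Lemma 2.** For each $s\in(0,1]$ there is a random vector $X_s^*\sim\pi$ such that
$$\|Y_s-X_s^*\|\lesssim r,\qquad \|f(X_s^*)-f(X)\|_1\lesssim\|\nabla f\|_1\quad\text{for all smooth }f .$$
Moreover, $\|f(Y_s)-f(X_s)\|\lesssim\sqrt\delta\,r$ for $f=g$ and for $f=P_1g$.

*Proof.* We have $Y_s-X_s=\frac12\int_0^s(g(X_t)-g(X))\,dt$. The reversed path $X_{s-t}$ is the same diffusion, driven by a Brownian motion independent of $X_s$. Applying (7) to it gives
$$Y_s=X_s+c_sA(X_s)\xi+O(r),$$
where $c_s=(s^3/12)^{1/2}$ and $\xi$ is standard normal and independent of $X_s$.

Starting from $(X_s,\xi)$, run the differential equation
$$\dot x=A(x)\xi,\qquad \dot\xi_j=-\nabla^*(Ae_j)(x)$$
for time $c_s$, and call the resulting position $X_s^*$. The vector field has linear growth and zero divergence relative to $\pi\otimes N(0,I)$, so the flow preserves that law.

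Given $x$, the acceleration $\ddot x$ is a quadratic polynomial in $\xi$. Its variance is at most $2\delta^2|\nabla A|^2$, and its mean is $-\nabla^*(AA^T)$, taken row by row. By (5) and Lemma 1, $\ddot x=O(\delta r)$. Hence $\|Y_s-X_s^*\|\lesssim r$.

Stationarity gives $\|f(X_s^*)-f(X_s)\|_p\le\|\nabla f\,A\,\xi\|_p$. For $p=1$, combine this with (6). For $p=2$, use the bounds on $\|HA\|$ and $\|A^2\|$, and the fact that $g$ and $P_1g$ are $\delta$-Lipschitz. ∎

Define
$$\beta_s=Q_sg-g,\qquad \beta=\beta_1,\qquad \beta^\circ=P_1g-g,\qquad A_s=Q_sH=s^{-1}\mathbf E[g(Y_s)B_s^T\mid X].$$
Lemmas 1 and 2 and Bessel's inequality give
$$\|g(Y_s)-g(X)-A(X)B_s\|+\|\beta_s\|\lesssim r, \tag{8}$$
$$\|A_s-A\|\lesssim r,\qquad\|A_s^2\|\lesssim\sqrt\delta\,r\qquad(s=\tfrac12,1), \tag{9}$$
$$\|\beta-\beta^\circ\|+\|Q_1\beta-P_1\beta^\circ\|\lesssim\sqrt\delta\,r . \tag{10}$$
For the second term in (10), note that $\beta-\beta^\circ$ is $C\delta$-Lipschitz, so $(\beta-\beta^\circ)(Y_1)=(\beta-\beta^\circ)(X_1^*)+O(\delta r)$.

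### Concentration of local quantities

Let $\nu=e^\phi\pi$ be a probability measure with $\phi$ smooth and bounded, and let $k=\mathrm{KL}(\nu|\pi)$. The optimal transport map $T=\mathrm{id}+v$ from $\pi$ to $\nu$ is smooth, with a symmetric positive definite Jacobian (Cordero-Erausquin and Figalli (2019)). As in Cordero-Erausquin (2017), change of variables and integration by parts give
$$k=\mathbf E[U(TX)-U(X)-g(X)\cdot v(X)]+\mathbf E[\operatorname{tr}\nabla v-\log\det(I+\nabla v)].$$
The first integrand is at least $|g(TX)-g(X)|^2/(2\delta)$. The second is at least $c\min(|\nabla v|^2,|\nabla v|)$. Therefore
$$\|g(TX)-g(X)\|\le\sqrt{2\delta k},\qquad\|\nabla v\|_1\lesssim1+k. \tag{11}$$

Call a map $f$ from $\mathbf R^d$ to a Hilbert space *stable* if it is $C\delta$-Lipschitz and, for every such $T$,
$$\|f(TX)-f(X)\|_1\lesssim\delta r+\sqrt\delta\,(1+k).$$
By (11), $g$ is stable. Sums of stable maps, and their images under $C$-Lipschitz maps, are stable. These operations and the one in the next lemma will be applied only a bounded number of times, so the constants remain universal.

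**Lemma 3.** Let $f$ be stable and $0\le s\le1$.

(a) The map $f^{[s]}:x\mapsto f(x-\frac s2g(x)+\sqrt s\;\cdot\,)$, with values in $L^2(N(0,I))$, is stable.

(b) If $f$ is real valued, then $\|f(Y_s)-\mathbf E_\pi f\|_p\lesssim\delta r+\sqrt\delta\,p$ for all $p\ge1$.

*Proof.* (a) The Lipschitz bound holds because $x-\frac s2g(x)$ is 1-Lipschitz. Let $Y^T=TX-\frac s2g(TX)+B_s$. Then
$$Y^T-TX_s^*=(Y_s-X_s^*)+\big(v(X)-v(X_s^*)\big)-\tfrac s2\big(g(TX)-g(X)\big).$$
By Lemma 2 and (11), this has $L^1$ norm $\lesssim r+1+k$. Since $X_s^*\sim\pi$,
$$\|f(Y^T)-f(Y_s)\|_1\lesssim\delta(r+1+k)+\|f(TX_s^*)-f(X_s^*)\|_1\lesssim\delta r+\sqrt\delta(1+k).$$
Given $X$, the variable $|f(Y^T)-f(Y_s)|$ is a $C\delta$-Lipschitz function of a normal vector. Its conditional $L^2$ norm therefore exceeds its conditional mean by at most $C\delta$.

(b) Stability gives $|\mathbf E_\nu f-\mathbf E_\pi f|\le C\sqrt\delta\,(\sqrt\delta\,r+1+k)$ for all $\nu$ as above. The Gibbs variational principle then yields
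$$\log\mathbf E_\pi\exp\{\pm(f-\mathbf E_\pi f)/(C\sqrt\delta)\}\le1+\sqrt\delta\,r,$$
which is the case $s=0$. For $s>0$, apply this to the stable function $Q_sf$. Gaussian concentration controls $f(Y_s)-Q_sf(X)$, and Lemma 2 gives $|\mathbf Ef(Y_s)-\mathbf E_\pi f|\lesssim\delta r$. ∎

### Proof of the lower bound in Theorem 1 and of Proposition 1

Put $R_2=r$, and $R_p=r+\sqrt\delta\,p$ for $p>2$.

*A smoothed drift.* Let $\hat g(x)$ be the unique solution of $\hat g=\mathbf Eg(x-\hat g/2+Z)$. Then $|\hat g-g|\le2|\beta|$ and
$$\nabla\hat g=(I+\hat A/2)^{-1}\hat A,\qquad \hat A=\mathbf EH(x-\hat g/2+Z).$$
Bessel's inequality gives $|\hat A-A_1|\le\delta|\beta|$, and hence $|\nabla\hat g-A_1|\lesssim|\beta|+|A_1^2|$.

Let $\hat Y_s=X-\frac s2\hat g(X)+B_s$. Consider the density of $X$ given $\hat Y_s=y$, relative to $N(y-\frac s2g(y),sI)$. Direct differentiation shows that its logarithm has gradient
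$$w_s=\tfrac12\big[g(\hat Y_s)-g(X)-\nabla\hat g(X)B_s\big]+\tfrac12(\hat g-g)(X).$$
The functions $|\beta_s|$, $|A_1^2|$ and $x\mapsto\mathbf E[\,|g(Y_s)-g(x)-A_1(x)B_s|^2\mid X=x]^{1/2}$ are stable. By (8) and (9), their $L^2$ norms are $\lesssim r$. Lemmas 2 and 3 and Gaussian concentration therefore give
$$\|w_s\|_p+\|\beta_s(\hat Y_s)\|_p+\|\beta\|_p\lesssim R_p\qquad(p\ge2). \tag{12}$$

Let $\hat M$ be the law of $(X,\hat Y_1)$, and let $\hat\mu$ be its second marginal. Write $\log(\hat M/M')=\lambda_1+\lambda_2$, where $\lambda_1$ is the log ratio of the conditional densities of $x$ given $y$, and $\lambda_2=\log(\hat\mu/\pi)(y)$.

*The conditional term.* By Föllmer's formula, $\lambda_1$ is distributed under $\hat M$ as $\int e\cdot dB+\frac12\int|e|^2$, where $e_t$ is a conditional expectation of $w_1$. By (12) and the Burkholder–Davis–Gundy inequality,
$$\mathbf E_{\hat M}\lambda_i\lesssim r^2,\qquad \|(\lambda_i)_+\|_{L^p(\hat M)}\lesssim\sqrt p\,R_p+R_{2p}^2 \tag{13}$$
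for $i=1$.

*The marginal term.* We use the interpolation of Vempala and Wibisono (2019). Put $b_s(y)=\frac12\mathbf E[g(y)-\hat g(X)\mid\hat Y_s=y]$. The Talagrand and logarithmic Sobolev inequalities, applied to the law of $X$ given $\hat Y_s=y$, give
$$|b_s(y)|\lesssim|\beta_s(y)|+\mathbf E\big[\,|\beta(X)|^2+|w_s|^2\mid\hat Y_s=y\big]^{1/2}.$$
Thus $\|b_s(\hat Y_s)\|_p\lesssim R_p$.

An Itô process with integrable drift has the same one-time marginals as a weak solution of the equation whose drift is its conditional expectation given the current state (Brunick and Shreve (2013)). So there is a solution of $d\zeta_s=(b_s-\frac12g)(\zeta_s)\,ds+dB_s$ with $\zeta_s\sim\hat Y_s$ for each $s$.

Let $G=\int b\cdot dB+\frac12\int|b|^2$. Girsanov's theorem, after localization, gives $\mathbf E[e^{-G}\phi(\zeta_1)]\le\mathbf E_\pi\phi$ for all $\phi\ge0$. By Jensen's inequality, $\lambda_2(\zeta_1)\le\mathbf E[G\mid\zeta_1]$. This proves (13) for $i=2$.

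*Conclusion.* We have shown that $\mathrm{KL}(\hat M|M')\lesssim r^2$. Also $\mathrm{KL}(\hat M|M)=\|\hat g-g\|^2/8\lesssim r^2$. Jensen's inequality gives
$$a=\mathbf E_{\hat M}\min\Big(\frac M{\hat M},\frac{M'}{\hat M}\Big)\ge\exp\Big\{-\mathbf E_{\hat M}\log_+\frac{\hat M}M-\mathbf E_{\hat M}\log_+\frac{\hat M}{M'}\Big\}.$$
By Pinsker's inequality, each expectation in the exponent is at most $\mathrm{KL}+\sqrt{\mathrm{KL}}$. This proves the lower bound in Theorem 1.

For Proposition 1, note that under $M$ and given $X$, the variable $\log(M/\hat M)$ is normal with variance $\sigma^2\le|\beta(X)|^2$ and mean $\sigma^2/2$. By (12), it exceeds $D_1=CR\sqrt p\le Cp$ with probability at most $e^{-p}/2$. Consequently
$$M(\Delta>D_1+D_2)\le e^{-p}/2+e^{D_1}\hat M(\lambda_1+\lambda_2>D_2).$$
Use (13) at order $C'p$, with $D_2=C''R\sqrt p$. Markov's inequality bounds the last term by $e^{-p}/2$. ∎

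### Proof of the upper bound in Theorem 1

We first show that a contractive Gaussian autoregression can be nearly reversible only if it is nearly affine.

**Lemma 4.** Let $f:\mathbf R^d\to\mathbf R^d$ be a $\delta$-Lipschitz gradient field. Write $f(z)=b+Gz+u(z)$, where $u$ is orthogonal to affine functions under $N(0,I)$, and let $\rho=\|u(Z)\|$. Suppose that $(X,Y)$ is an exchangeable square-integrable pair with
$$\mathbf E\,\mathrm{KL}\big(\mathrm{law}(Y|X)\,\big|\,N(f(X),I)\big)\le K .$$
Then $\rho\lesssim\sqrt K+|G^2|+\delta|b|$.

*Proof.* The matrix $G=\mathbf E\nabla f(Z)$ is symmetric with $|G|_{op}\le\delta$, and $u$ is $2\delta$-Lipschitz. Move the origin to the solution of $x_0=\mathbf Ef(x_0+Z)$, which satisfies $|x_0|\le2|b|$. This changes $\rho$ and $|G^2|$ by at most $C\delta|b|$, so we may assume $b=0$.

Put $\eta=\sqrt K+|G^2|+\delta\rho$, and let $k=\mathrm{KL}(\mathrm{law}(Y)|N(0,I))$, which is finite. Let $X^{(s)}$, for $0\le s\le\frac12$, be the position of a unit-time Brownian bridge from $0$ to $X$.

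Given $X$, an independent bridge to $Y$ has drift $f(X)+e_t$ with $\mathbf E\int|e|^2\le2K$. Project this drift on the filtration generated by $X^{(s)}$ and that bridge. Föllmer's formula gives
$$\mathbf E\,\mathrm{KL}\big(\mathrm{law}(Y|X^{(s)})\,\big|\,N(GX^{(s)},I)\big)\le2K+\big\|\mathbf E[f(X)\mid X^{(s)},Y]-GX^{(s)}\big\|^2. \tag{14}$$

By exchangeability, given $Y$, the bridge to $X$ has drift $f(Y)$ up to an error of the same size. This has two consequences. First, $X^{(s)}=sf(Y)+B_s+O(\sqrt K)$, with $B$ independent of $Y$. Second, given $(X^{(s)},Y)$, the law of $X$ has average relative entropy at most $K$ from $N(X^{(s)}+(1-s)f(Y),(1-s)I)$. With $\bar u(x)=\mathbf Eu(x+\sqrt{1-s}\,Z)$, Talagrand's inequality yields
$$\mathbf E[f(X)\mid X^{(s)},Y]-GX^{(s)}=(1-s)Gf(Y)+\bar u(f(Y)+B_s)+O(\delta\sqrt K).$$

Couple $Y=\xi+O(\sqrt k)$, with $\xi$ standard normal and independent of $B$. Then $f(Y)=G\xi+O(\rho+\delta\sqrt k)$, so the right side above is
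$$\bar u(G\xi+B_s)+O(\eta+\delta^2\sqrt k).$$
In the definition of $\bar u$, replace the covariance $(1-s)I$ by $(1-s)I-G^2$. This costs $O(\delta|G^2|)$, and the argument of $u$ becomes standard normal. Its conditional mean given $(\xi,B_s)$ has covariance at most $(s+\delta^2)I$. Since $u$ has Hermite degree at least two, the conditional mean of $u$ has norm at most $(s+\delta^2)\rho$.

Hence the left side of (14) is $\lesssim\eta^2+s^2\rho^2+\delta^4k$. Taking $s=0$ gives $k\lesssim\eta^2$.

It follows that the law of $(X^{(s)},Y)$ has relative entropy $\lesssim\eta^2+s^2\rho^2$ from the normal law in which $X^{(s)}\sim N(0,sI)$ and $Y|X^{(s)}\sim N(GX^{(s)},I)$. Under that law, $X^{(s)}$ given $Y$ has mean $sG(I+sG^2)^{-1}Y$ and covariance at most $sI$. Under the true law, its conditional mean is $sf(Y)+O(s\sqrt K)$. Talagrand's inequality therefore gives
$$\|f(Y)-G(I+sG^2)^{-1}Y\|\lesssim s^{-1/2}(\eta+s\rho).$$
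The left side is at least $\rho-C\eta$. Choose $s$ to be a small constant, and then $\delta$ small, to absorb the terms in $\rho$. ∎

Now put $\eta=1+K+\sqrt\delta\,r$, and let $\nu$ be the common marginal of $\Gamma$. We shall prove that $r\lesssim\eta$. For small $\delta$ this gives $r\lesssim1+K$, which is the required bound.

Let $F$ be real and stable. Lemma 3(b) with $p=2+2K$, together with Hölder's inequality, shows that
$$\|F(Y_s)-\mathbf E_\pi F\|\lesssim\eta\quad\text{under any law bounded by }e^K\text{ times the original one}. \tag{15}$$

*Step 1: low frequencies.* In the coordinates $(X,Z)$, the law $M$ is $\pi\otimes N(0,I)$. Let $\nabla^*$ now refer to this product, and let $\phi$ be a $\frac12$-Lipschitz vector field on $\mathbf R^{2d}$. The images of $\Gamma$ under $\mathrm{id}\pm\phi$ have nonnegative relative entropy from $M$. Expanding these entropies gives
$$|\mathbf E_\Gamma\nabla^*\phi|\le K+\mathbf E_\Gamma\big(|\phi|^2+|\nabla\phi|^2\big).$$

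Take $v=tQ_1\beta$ with $0<t\le1$. For the three fields $(0,v(Y))$, $(0,v(X))$ and $(v(X),0)$, the values of $\nabla^*\phi$ are
$$Z\cdot v(Y)-\operatorname{div}v(Y),\qquad Z\cdot v(X),\qquad g(X)\cdot v(X)-\operatorname{div}v(X).$$
Exchanging $X$ and $Y$ turns $Z$ into $\frac12(g(X)+g(Y))-Z$. By the symmetry of $\Gamma$, the first expectation plus the second minus the third is therefore $\frac12\mathbf E_\Gamma\,v(X)\cdot(g(Y)-g(X))$. Talagrand's inequality gives $\mathbf E_\Gamma[g(Y)-g(X)\mid X]=\beta(X)+O(\delta\sqrt K)$.

Bessel's inequality gives $|Q_1\beta|^2+|\nabla Q_1\beta|^2\le|\beta^{[1]}|^2$ pointwise. The function $|\beta^{[1]}|$ is stable, with $L^2(\pi)$ norm $\lesssim r$. By (15), its $L^2(\nu)$ norm is $\lesssim r+\eta$. Taking $t=\eta/(r+\eta)$, we obtain
$$|\mathbf E_\nu\,\beta\cdot Q_1\beta|\lesssim\eta(r+\eta).$$
Apply (15) to the stable functions $|\beta\pm Q_1\beta|$ and polarize. This gives the same bound under $\pi$. By (10),
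$$\mathbf E_\pi\,\beta^\circ\cdot P_1\beta^\circ\lesssim\eta(r+\eta). \tag{16}$$

*Step 2: local affinity.* Adjoin the point $\bar X=(X+Y+\xi)/2$, where $\xi$ is an independent standard normal vector. Under $M$, the pair $(X,\bar X)$ has the law of $(X,Y_{1/2})$, and
$$Y\mid X,\bar X\ \sim\ N\big(\bar X-\tfrac14g(X),\tfrac12I\big).$$
Under $\Gamma$, this conditional law holds up to average relative entropy $K$, and $X$ and $Y$ are exchangeable given $\bar X$.

Given $\bar X=x$, use the coordinate $z$ for the point $x-\frac14g(x)+z/\sqrt2$. Lemma 4 then applies with
$$f=-\tfrac{\sqrt2}4\big(g^{[1/2]}(x)-g(x)\big),\qquad b=-\tfrac{\sqrt2}4\beta_{1/2}(x),\qquad G=-\tfrac14A_{1/2}(x).$$
Let $\rho(x)$ be the $L^2$ distance of $g^{[1/2]}(x)$ from the affine functions. We obtain
$$\mathbf E_\Gamma\,\rho(\bar X)^2\lesssim K+\mathbf E_\Gamma\big[\,|A_{1/2}^2|^2+\delta^2|\beta_{1/2}|^2\big](\bar X).$$
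The functions $\rho$, $|A_{1/2}^2|$ and $|\beta_{1/2}|$ are stable. So (15), (8) and (9) give $\|\rho\|\lesssim\eta$ under $\pi$.

For $f\in L^2(\pi)$, let $\mathcal N(f)$ be the $L^2$ distance of $f(X_{1/2})$ from the space of variables $b(X)+G(X)B_{1/2}$. Lemma 2 now gives
$$\mathcal N(g)\lesssim\eta. \tag{17}$$

*Step 3: high frequencies.* Split $g=g_0+g_1$ according to whether the spectrum of $-\mathcal L$ lies below or above 64, and put $r_0=\|g_0-P_1g_0\|$. By (16), $r_0^2\lesssim\eta(r+\eta)$. By (7), $\mathcal N(g_0)\le5r_0$.

The variable $g_1(X_{1/2})$ is the sum of $P_{1/32}g_1(X_{15/32})$ and a stochastic integral over the last sixteenth of $[0,\frac12]$. The first term has norm at most $e^{-2}\|g_1\|$. The projection of the second on the space defining $\mathcal N$ has norm at most $\|g_1\|/4$. Hence $\mathcal N(g_1)\ge\|g_1\|/2$, and (17) yields
$$r\le r_0+\|g_1\|\le11r_0+2\mathcal N(g)\lesssim\eta+\sqrt{\eta(r+\eta)} .$$
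Thus $r\lesssim\eta$. ∎

### Proof of Proposition 2

Return to the original units, put $h=\gamma^2$, and center $\pi$. We may assume that $K\le cd/\kappa$ with $c$ small. Let $\nu$ be the marginal of $\Gamma$, and put $S^2=\mathbf E_\nu|\nabla V|^2$. Talagrand's inequality gives
$$\mathbf E_\nu|X|^2\lesssim d/m,\qquad \mathbf E_\Gamma|Z|^2\ge d-C\sqrt{Kd},\qquad \|\mathbf E_\Gamma[Z|X]\|\le\sqrt{2K}.$$
The dilation of $\nu$ by $1+t$ has nonnegative relative entropy from $\pi$, so
$$0\le K+t\,\mathbf E_\nu X\cdot\nabla V+Ct^2\kappa d-d\log(1+t).$$
Taking $t=\pm\sqrt{K/(\kappa d)}$ shows that $|\mathbf E_\nu X\cdot\nabla V-d|\lesssim\sqrt{K\kappa d}$. In particular $S^2\gtrsim md$, by the Cauchy–Schwarz inequality.

By symmetry,
$$0=\mathbf E_\Gamma(|Y|^2-|X|^2)=\tfrac14h^2S^2+h\,\mathbf E_\Gamma(|Z|^2-X\cdot\nabla V)+2\sqrt h\,\mathbf E_\Gamma\,Z\cdot(X-\tfrac h2\nabla V).$$
Hence
$$h^2S^2\lesssim h\sqrt{K\kappa d}+\sqrt{hKd/m}+h^{3/2}S\sqrt K .$$
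According to which term is largest, $K\gtrsim s^2d/\kappa$, $K\gtrsim s^3d$ or $K\gtrsim sd$. Finally, $s\ge\min(s^3,1/\kappa)$. ∎

### Proof of Theorem 3(b)

Use the target of Section 4.3. It has $m=1$ and $L=1+t^2$, because $\nabla W$ is $t^2$ times the difference between a point and its projection on $\mathcal K$. By (4), $\tau_*\lesssim d^{5/6+2\theta}$, so Theorem 2 gives $\inf_{\gamma\le\bar\gamma}\tau(\gamma)\le d$ for large $d$.

Write $\varphi$ for the standard normal law and $h=\gamma^2$. With probability tending to one, every $|u_j|^2$ lies in $[\frac12,2]$. Let $z_j(x)$ be the projection of $x$ on the hyperplane $\{u_j\cdot z=t\}$, and define
$$S_j=\{x:\ 1/t\le u_j\cdot x-t\le2/t,\ z_j(x)\in\mathcal K\},\qquad S=\textstyle\bigcup_jS_j .$$
On $S_j$, the point $z_j(x)$ is the projection of $x$ on $\mathcal K$. So the $S_j$ are disjoint, and on $S_j$ we have $W\le4$ and $u_j\cdot\nabla V\ge2t$.

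*The tuned scale.* Let $h_0=d^{-1/3}$. Take $x,x',Z$ independent with law $\varphi$, and put $y=(1-h_0/2)x+\sqrt{h_0}\,Z$. With probability at least $\frac12$, all of the following hold:

- $|x|^2$ and $|x'|^2$ are within $C\sqrt d$ of $d$;
- $|x'\cdot x|$ and $|x'\cdot y|$ are at most $C\sqrt d$;
- $\big||y|^2-|x|^2\big|\le Cd^{1/3}$ and $|y-x|^2\ge h_0d/2$.

Fix such a triple. Since $t^2=o(\sqrt d)$, a point of squared norm $d+O(\sqrt d)$ violates a given constraint with probability $(1+o(1))/N$. With probability at least $c/N$, the vector $u_j$ satisfies $1/t\le u_j\cdot x'-t\le2/t$ and $|u_j|^2\ge\frac12$, and its constraint holds at $x$ and $y$. Given this, all the other constraints hold at $x$, $y$ and $z_j(x')$ with probability at least $(1-4/N)^N$.

Summing over $j$ shows that $x'\in S$ and $x,y\in\mathcal K$ with probability at least $c$. Hence, with probability at least $c$ over the polytope, both $\varphi(S)\ge c$ and the following event has probability at least $c$: the points $x,y$ lie in $\mathcal K$ and satisfy the last item above.

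For such a polytope, $e^{-W}\varphi\le\pi\le Ce^{-W}\varphi$. So $\pi(S)\ge c$ and $\pi(S^c)\ge c$. The covariance matrix lies between $cI$ and $I$, so it suffices to treat the standard norm.

For $x,y\in\mathcal K$ we have $\Delta=h_0(|y|^2-|x|^2)/8$. Thus $ESJD(\sqrt{h_0})\gtrsim h_0d$. On the other hand, $|\nabla W|^2=2t^2W$ and $\mathbf E_\pi W\le C$, so $ESJD(\sqrt h)\le hd+Ch^2d$ for every $h$. Therefore $\hat\gamma^2\ge cd^{-1/3}$.

*The flow out of $S$.* By (3) with $f=\mathbf 1_S$, it remains to prove that
$$\iint_{x\in S}\min(M,M')\le e^{-cd^\theta}\qquad\text{for all }h\ge d^{-1/3-\theta}.$$
For $h\ge d^{-1/3+2\theta}$ this follows from Proposition 2. In the remaining range, $h\to0$ and $ht^2\ge d^\theta$. Define
$$E=\textstyle\bigcup_j\{(x,y):\ x\in S_j,\ u_j\cdot(x-y)\ge\frac34ht\}.$$
Under $M$, given $x\in S_j$, the variable $u_j\cdot(x-y)$ is normal with mean at least $ht$ and variance at most $2h$. So $M(x\in S,\ E^c)\le e^{-ht^2/64}$. We must bound $M'(E)$ simultaneously for all $h$ in the range.

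Let $y$ and $Z$ be independent with law $\varphi$. Let $n_j$ be the gradient at $y$ of the function $W$ formed without the $j$th constraint. Let $G$ be the event that $\big||y|^2-d\big|$, $\big||Z|^2-d\big|$ and $|y\cdot Z|$ are at most $d^{(1+\theta)/2}$. Let $F$ be the event that $G$ holds and that, for some $j$, both $|n_j|\le2td^{\theta/2}$ and
$$|u_j\cdot n_j|>1\qquad\text{or}\qquad(u_j\cdot y)^2+(u_j\cdot Z)^2\ge t^2+d^\theta/500 .$$
The event $F$ does not depend on $h$.

The vector $u_j$ is independent of $(y,Z,n_j)$. The first alternative therefore has probability at most $2\exp(-d^{2/3-3\theta}/8)$. On $G$, the pair $(u_j\cdot y,u_j\cdot Z)$ has covariance at most $(1+2d^{(\theta-1)/2})I$. So the second alternative has probability at most $\exp(-t^2/2-cd^\theta)$. Since $N\lesssim te^{t^2/2}$, a union bound and Markov's inequality show that $F$ has conditional probability at most $e^{-cd^\theta}$ for all but a vanishing fraction of polytopes. Fix a polytope with this property and the earlier ones.

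Under $M'$, we have $y\sim\pi\le C\varphi$ and $x=y-\frac h2\nabla V(y)+\sqrt h\,Z$. Outside an event of probability $Ce^{-cd^\theta}$, the event $G$ holds, $F$ fails, and $W(y)\le d^\theta$. We claim that $E$ then fails.

Suppose that $E$ holds with index $j$. Then
$$u_j\cdot y\le t-ht/2,\qquad |u_j|\operatorname{dist}(y,\mathcal K)\le2d^{\theta/2}/t<ht/2 .$$
The $j$th constraint is therefore slack at the projection of $y$, so $\nabla W(y)=n_j$. This gives $|n_j|\le2td^{\theta/2}$, and $|u_j\cdot n_j|\le1$ because $F$ fails.

Put $a_1=u_j\cdot y$, $a_2=u_j\cdot Z$ and
$$x_1=(1-\tfrac h2)a_1+\sqrt h\,a_2,\qquad x_2=(1-\tfrac h2)a_2-\sqrt h\,a_1 .$$
The event $E$ implies $x_1\ge t-h$ and $x_1-a_1\ge0.7ht$. We also have the identities
$$(1+\tfrac{h^2}4)(x_1-a_1)=\tfrac h2(1+\tfrac h2)x_1+\sqrt h\,x_2,\qquad (1+\tfrac{h^2}4)(a_1^2+a_2^2)=x_1^2+x_2^2 .$$
By the first, either $x_1>1.2t$ or $x_2\ge\sqrt h\,t/20$. In both cases, the second gives $a_1^2+a_2^2\ge t^2(1+h/500)\ge t^2+d^\theta/500$ for large $d$. So $F$ holds, a contradiction.

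Thus $M'(E)\le Ce^{-cd^\theta}$. The flow out of $S$ is at most $M(x\in S,\ E^c)+M'(E)$, which completes the proof. ∎
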